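# The order of the projections in Iterative Feature Selection: oracle inequalities and exact worst-case risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LASSO and Iterative Feature Selection (IFS) belong to a family of estimators, introduced by Alquier, that project successively on confidence regions. With high probability no projection increases the loss, and for an orthogonal dictionary the order of the projections is irrelevant. We ask what the order can cost when the dictionary is only nearly orthogonal. We prove oracle inequalities that hold for every order and show that their leading term is sharp. For an $s$-sparse target and a Gram matrix within $\delta$ of the identity, the worst order leaves unexplained, asymptotically, exactly the fraction
$$\tfrac13\sin^2\Big(\min\Big\{\tfrac\pi2,\ \arcsin\delta+\arccos\big((1-\delta^2)^{s/2}\big)\Big\}\Big)$$
of the squared norm of the signal. This is of order $\min(1,\delta^2s)$. The fraction is of order $\min(1,\delta^2\log^2 2s)$ for the cyclic order and $\delta^2$ for a random order. Unlike the LASSO, these versions of IFS therefore fail to be uniformly consistent for every $\delta>0$.

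**Contents.** 1. Introduction. 2. General projection algorithms. 3. Oracle inequalities and particular cases. 4. Numerical values. 5. Conclusion. 6. Proofs.

## 1. Introduction

### 1.1. The regression problem

The data are $Y_i=f(X_i)+\varepsilon_i$, $1\le i\le n$. The design points are deterministic, and the $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma^2<\infty$. We estimate $f$ by a combination $\sum_j\alpha_jf_j$ of dictionary functions $f_1,\dots,f_m$, normalized by $\frac1n\sum_if_j(X_i)^2=1$. The target is a vector $\overline\alpha$ minimizing $\sum_i[f(X_i)-\sum_j\alpha_jf_j(X_i)]^2$.

### 1.2. General notations

Let $M$ be the Gram matrix, $M_{jk}=\frac1n\sum_if_j(X_i)f_k(X_i)$. We put
$$\langle\alpha,\beta\rangle=\alpha^\top M\beta,\qquad\|\alpha\|^2=\langle\alpha,\alpha\rangle .$$
This is the norm written $\|\cdot\|_{GN}$ in [3]. Projections and orthogonality refer to it unless stated otherwise, and the loss of an estimator is $\|\hat\alpha-\overline\alpha\|^2$.

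We write $|\cdot|_p$ for the $\ell_p$ norms, $\|\cdot\|_{op}$ for the usual spectral norm and $e_1,\dots,e_m$ for the canonical basis. The vector $\alpha_S$ agrees with $\alpha$ on $S$ and vanishes elsewhere. Finally, $\mathrm{soft}_t(x)=\mathrm{sgn}(x)(|x|-t)_+$.

### 1.3. Previous works and organization of the paper

Alquier [2, 3] associates a confidence region for $\overline\alpha$ with each dictionary function, and builds estimators by projecting on these regions. One projection on their intersection gives the LASSO [16]. Projecting on one region at a time gives IFS. Each step is harmless whichever region is used, so the choice is left to the statistician: [2] proposes a greedy rule and, as a cheaper alternative, the cyclic order. For an orthogonal dictionary, Theorem 3.2 of [3] shows that all orders give the same estimator, which satisfies a sparsity oracle inequality.

For the LASSO, such inequalities survive under approximate orthogonality [4]. This suggests the question of this paper: *which oracle inequality is shared by all orders of projection, and is the orthogonal case stable?*

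To our knowledge, the only statistical guarantee for an arbitrary order outside the orthogonal case is that the loss does not increase. Greedy rules have received more attention. It is noted in [3], on the basis of [6], that greedy IFS may be worse than the LASSO. For its unthresholded analogue, matching pursuit or $L_2$-boosting, see [7, 10, 18].

As an algorithm, IFS is the relaxation method for linear inequalities [1, 13]. Adding Dykstra's correction turns it into coordinate descent for the LASSO [17]. For linear *equations*, the effect of the order on the speed of convergence is studied in [5, 14, 15]. In those settings the limit does not depend on the order. Here it does, and we study its risk.

Our proofs borrow three ideas.

- The determinant in our upper bound comes from an argument in the style of Meany's inequality [11], which concerns a single pass of projections on hyperplanes.
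- The logarithmic growth of triangular truncation [9] was brought into the analysis of Gauss–Seidel iterations by Oswald [14]. Oswald and Zhou [15] showed that random reordering removes this logarithm from the convergence bounds.
- Long products of projections can turn a vector with almost no loss of norm. This is the Zeno effect [12], also exploited in [5, 8]. Those constructions use nearly parallel subspaces, whereas we must produce the effect with a nearly orthonormal dictionary.

Section 2 describes the algorithms and proves a bound, with leading constant $1/3$, for every dictionary. Section 3 contains the main results: a sparsity oracle inequality for every order, the exact worst-case risk, and the risks of the cyclic and random orders. Section 4 gives numerical values and Section 5 concludes. The remaining proofs are in Section 6.

## 2. General projection algorithms

### 2.1. Additional notations and hypothesis

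Fix $\lambda>0$, which plays the role of $\sqrt{r(j,\varepsilon)}$ in [3]. Put
$$\tilde\alpha_j=\frac1n\sum_{i=1}^nf_j(X_i)Y_i,\qquad \mathcal{CR}(j)=\{\alpha:\ |\langle\alpha,e_j\rangle-\tilde\alpha_j|\le\lambda\},\qquad \mathcal K=\bigcap_{j=1}^m\mathcal{CR}(j).$$

**Definition 2.1.** Let $\theta\in[0,1]$. A vector $\beta$ is *$\theta$-central* if $|\langle\beta,e_j\rangle-\tilde\alpha_j|\le\theta\lambda$ for all $j$. We put
$$\lambda_\pm=(1\pm\theta)\lambda,\qquad\kappa_\theta=\frac{1+\theta}{3-\theta}=\Big(1+\frac{2\lambda_-}{\lambda_+}\Big)^{-1}\in\big[\tfrac13,1\big].$$

Hypothesis (CRA) of [3] says that $\overline\alpha$ is $1$-central with high probability. For Gaussian noise, $\overline\alpha$ is $\theta$-central with probability at least $1-\eta$ as soon as $\theta\lambda\ge\sigma\sqrt{2\log(2m/\eta)/n}$. A least squares estimator $\alpha^{LS}$ solves $M\alpha^{LS}=\tilde\alpha$, so it is always $0$-central.

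### 2.2. Description of the algorithms

Start from $\hat\alpha(0)=0$. At step $k$, choose a block $B_k\subset\{1,\dots,m\}$, possibly using the data, and project on $\bigcap_{j\in B_k}\mathcal{CR}(j)$. By the Karush–Kuhn–Tucker conditions, the projection is $\hat\alpha(k)=\hat\alpha(k-1)+c(k)$, where $c(k)$ is supported in $B_k$ and, for $j\in B_k$,
$$|\tilde\alpha_j-\langle\hat\alpha(k),e_j\rangle|\le\lambda,\qquad c_j(k)\big(\tilde\alpha_j-\langle\hat\alpha(k),e_j\rangle\big)=\lambda|c_j(k)|.$$
If $M$ is singular, we take a representative of this form. The LASSO corresponds to $B_1=\{1,\dots,m\}$. IFS corresponds to blocks $B_k=\{j\}$, for which $c(k)=\mathrm{soft}_\lambda(\tilde\alpha_j-\langle\hat\alpha(k-1),e_j\rangle)e_j$.

Let $\beta$ be $\theta$-central and $r(k)=\beta-\hat\alpha(k)$. For $j\in B_k$,
$$|\langle r(k),e_j\rangle|\le\lambda_+,\qquad c_j(k)\langle r(k),e_j\rangle\ge\lambda_-|c_j(k)|.\tag{2.1}$$
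Expanding the norm of $r(k-1)=r(k)+c(k)$ gives
$$\|r(k)\|^2+2\lambda_-|c(k)|_1\le\|r(k-1)\|^2.\tag{2.2}$$
With $\beta=\alpha^{LS}$ and $\theta=0$, this shows that $\sum_k|c(k)|_1<\infty$. Thus $\hat\alpha(k)$ always has a limit $\hat\alpha$.

**Definition 2.2.** A run is *complete* if $\hat\alpha\in\mathcal K$.

A run that uses every index infinitely often is complete. So is the LASSO. So is greedy IFS, which projects on the farthest region, because its step lengths tend to zero.

### 2.3. A bound for every dictionary

Monotonicity gives $\|\hat\alpha-\beta\|^2\le\|\beta\|^2$. Every complete run does better.

**Theorem 2.1.** *For any dictionary, any complete run and any $\theta$-central $\beta$,*
$$\|\hat\alpha-\beta\|^2\le\kappa_\theta\|\beta\|^2+\lambda|\beta|_1 .$$

*Proof.* Let $r=\beta-\hat\alpha$. Summing (2.2) gives $\|r\|^2+2\lambda_-|\hat\alpha|_1\le\|\beta\|^2$. Since $\hat\alpha\in\mathcal K$,
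$$\|r\|^2=\sum_jr_j\langle r,e_j\rangle\le\lambda_+(|\hat\alpha|_1+|\beta|_1).$$
Multiply this by $2\lambda_-/\lambda_+$ and add it to the first inequality. We obtain $\|r\|^2\le\kappa_\theta(\|\beta\|^2+2\lambda_-|\beta|_1)$. Finally, $2\kappa_\theta(1-\theta)\le1$. ∎

Take $\beta=\overline\alpha$, with $\theta$ and $\lambda|\overline\alpha|_1/\|\overline\alpha\|^2$ small. Then every order explains about two thirds of the signal or more. We shall see that this cannot be improved, even arbitrarily close to orthogonality.

## 3. Oracle inequalities and particular cases

### 3.1. A sparsity oracle inequality for every order

**Definition 3.1.** For a nonempty set $S$ of indices, let $P$ be the projection on $\mathrm{span}\{e_j:j\notin S\}$. Let $\Sigma_S$ be the Gram matrix of the vectors $(I-P)e_i$, $i\in S$, and let $D_S^2$ be its smallest eigenvalue. Define $\omega_S\in[0,\pi/2]$ by $\cos^2\omega_S=\det\Sigma_S$, and put
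$$\Gamma_S(\beta)=\max_{0\le t\le\omega_S}\big\{\|P\beta\|\cos t+\|(I-P)\beta\|\sin t\big\}.$$

If $\psi=\arcsin(\|P\beta\|/\|\beta\|)$, then $\Gamma_S(\beta)=\|\beta\|\sin\big(\min\{\pi/2,\psi+\omega_S\}\big)$.

**Theorem 3.1.** *For any complete run, any $\theta$-central $\beta$ and any $S$ with $D_S>0$,*
$$\|\hat\alpha-\beta\|\le\sqrt{\kappa_\theta}\,\Gamma_S(\beta)+(1-\kappa_\theta)\|\beta_{S^c}\|+\frac{2\lambda\sqrt{|S|}}{D_S}.$$

The proof is in Subsection 6.1.

*Remark 3.1.* Suppose that the dictionary is orthonormal and $S$ is the support of $\beta$. The first two terms vanish, and we recover the bound $4|S|\lambda^2$ of [3].

For the LASSO and any dictionary, (2.1) gives $\|r\|^2\le2\lambda|r_S|_1+\langle r,\beta_{S^c}\rangle$, where $r=\beta-\hat\alpha$. This yields the familiar bound $\|r\|\le\|\beta_{S^c}\|+2\lambda\sqrt{|S|}/D_S$. The price of an arbitrary order is therefore the term $\Gamma_S(\beta)$, which does not decrease with $\lambda$.

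### 3.2. The exact risk of the worst order

From now on the law of the noise is fixed, and $\lambda=\lambda_n$ is any sequence such that
$$\lambda_n\to0,\qquad n\lambda_n^2\to\infty .$$
This includes the usual choice $\lambda_n\asymp\sqrt{(\log n)/n}$.

**Definition 3.2.** Let $0<\delta<1$ and $s\ge1$. The class $\mathcal P_n(\delta,s)$ consists of the regression problems with $n$ observations in which $\|M-I\|_{op}\le\delta$, $\|\overline\alpha\|=1$, and $\overline\alpha$ has at most $s$ nonzero coordinates. We let $\mathcal R_n(\delta,s)$ be the supremum of $\mathbb E\|\hat\alpha-\overline\alpha\|^2$ over these problems and over all measurable choices of blocks that produce complete runs.

**Theorem 3.2.** *For every $\delta\in(0,1)$ and $s\ge1$,*
$$\lim_{n\to\infty}\mathcal R_n(\delta,s)=\rho(\delta,s):=\frac13\sin^2\Big(\min\Big\{\frac\pi2,\ \arcsin\delta+\arccos\big((1-\delta^2)^{s/2}\big)\Big\}\Big).$$
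*The limit is the same if the supremum is restricted to IFS with orders that do not depend on the observations.*

The proof is in Subsections 6.2 to 6.4.

*Remark 3.2.* We have $\rho(\delta,s)\asymp\min(1,\delta^2s)$, and $\rho(\delta,s)=1/3$ exactly when $(1-\delta^2)^s\le\delta^2$. If $\delta\to0$ and $\delta^2s\to t$, then $\rho(\delta,s)\to(1-e^{-t})/3$.

*Remark 3.3.* The condition $\|M-I\|_{op}\le\delta$ is a restricted isometry condition of every order. The risk of the LASSO tends to zero uniformly on $\mathcal P_n(\delta,s)$, by Remark 3.1 and Lemma 6.2. In our examples $m=o(n)$, so least squares is consistent too. Their mutual coherence can also be made smaller than any prescribed positive number.

Stopping IFS early does not help in these examples, since $\|\hat\alpha(k)-\alpha^{LS}\|$ is nonincreasing.

### 3.3. The cyclic order and random orders

Let $\mathcal R_n^{\rm cyc}(\delta,s)$ be the largest risk on $\mathcal P_n(\delta,s)$ of IFS with the order $1,\dots,m,1,\dots,m,\dots$ Define $\mathcal R_n^{\rm rand}(\delta,s)$ in the same way for a random order independent of the data. Any of three schemes may be used: independent uniform indices, a fresh uniform permutation at each pass, or a single uniform permutation repeated.

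**Theorem 3.3.** *There are absolute constants $c_0,C_0>0$ such that, for all $\delta\in(0,1)$ and $s\ge1$,*
$$c_0\min(1,\delta\log2s)^2\le\liminf_n\mathcal R_n^{\rm cyc}(\delta,s)\le\limsup_n\mathcal R_n^{\rm cyc}(\delta,s)\le C_0\min(1,\delta\log2s)^2,$$
$$\frac{\delta^2}{24}\le\liminf_n\mathcal R_n^{\rm rand}(\delta,s)\le\limsup_n\mathcal R_n^{\rm rand}(\delta,s)\le C_0\,\delta^2 .$$
*Moreover, the lower and upper limits of $\mathcal R_n^{\rm cyc}(\delta,s)$ both tend to $1/3$ as $\delta\log s\to\infty$.*

The proof is in Subsection 6.5. In particular, the limiting risk of cyclic IFS, maximized over $s$, equals $0$ for orthonormal dictionaries and $1/3$ for every $\delta>0$.

## 4. Numerical values

The table evaluates the formula of Theorem 3.2. Its entries are limits of worst-case risks, not simulation results.

| $\delta$ | $\rho(\delta,1)$ | $\rho(\delta,10)$ | $\rho(\delta,100)$ | smallest $s$ with $\rho=1/3$ |
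|---|---|---|---|---|
| 0.1 | 0.013 | 0.054 | 0.242 | 459 |
| 0.3 | 0.109 | 0.290 | 1/3 | 26 |
| 0.5 | 0.250 | 1/3 | 1/3 | 5 |

For example, with a hundred relevant functions and all eigenvalues of $M$ in $[0.9,1.1]$, a bad order can miss almost a quarter of the signal.

## 5. Conclusion

### 5.1. Comments on the results of the paper

The absence of overfitting at each step does not make the order a mere matter of computation. IFS has no reason to remove an irrelevant coefficient of size at most $\lambda$, and it can create on the order of $\lambda^{-2}$ of them.

This also explains the constant. By (2.2), the steps that raise such a coefficient to $\lambda$ reduce the loss by at least $2\lambda^2$ in the absence of noise. The coefficient then contributes about $\lambda^2$ to the final loss. So at most one part in three survives.

### 5.2. Extensions

Theorems 2.1 and 3.1 are deterministic statements about $(M,\tilde\alpha)$. They also apply to runs converging to a point of $\mathcal K$ in the random design and transductive settings of [3], with the corresponding Gram matrix.

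### 5.3. Future works

Theorems 2.1 and 3.1 cover the greedy rule, but our lower bounds concern orders that do not look at the observations. The dictionaries that attain the exact constants are very large, and it would be useful to know the worst risk for moderate $m$. The best constants in Theorem 3.3 also remain to be found.

## 6. Proofs

### 6.1. Proof of Theorem 3.1

Stop the run at step $k$ and add one step with the block $\{1,\dots,m\}$. The output is the projection of $\hat\alpha(k)$ on $\mathcal K$, which tends to $\hat\alpha$ as $k\to\infty$. It is therefore enough to treat a finite run that ends with the full block. Write $s=|S|$ and $D=D_S$. For every $d\in\mathbb R^m$,
$$\|d\|\ge\|(I-P)d\|\ge D|d_S|_2.\tag{6.1}$$

**Step 1: a scalar recursion.** Label the elements of $S$ as $1,\dots,s$ in the order of their first appearance in a block, breaking ties arbitrarily. Let $V_l$ be the span of $e_1,\dots,e_l$ and of the $e_j$ with $j\notin S$. Let $P_l$ be the projection on $V_l$, so that $P_0=P$. Write
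$$(I-P_{i-1})e_i=\cos\phi_i\;u_i,\qquad\|u_i\|=1,\qquad0\le\phi_i<\pi/2,\qquad\mu_i=|\langle\beta,u_i\rangle|.$$
This is Gram–Schmidt orthogonalization, so $\prod_i\cos\phi_i=\cos\omega_S$ and $\sum_i\mu_i^2=\|(I-P)\beta\|^2$. For $g\ge0$ put
$$F_i(g)=\max_{0\le t\le\phi_i}(g\cos t+\mu_i\sin t)=\Big[g^2+\mu_i^2-(\mu_i\cos\phi_i-g\sin\phi_i)_+^2\Big]^{1/2}.\tag{6.2}$$
Each $F_i$ is nondecreasing and $1$-Lipschitz. Let $\Gamma_0=\|P\beta\|$ and $\Gamma_i=F_i(\Gamma_{i-1})$. Then
$$\Gamma_s=\max_{0\le t_i\le\phi_i}\Big\{\Gamma_0\prod_i\cos t_i+\sum_i\mu_i\sin t_i\prod_{j>i}\cos t_j\Big\}.\tag{6.3}$$
Since $\sum_i\sin^2t_i\prod_{j>i}\cos^2t_j=1-\prod_i\cos^2t_i$, the Cauchy–Schwarz inequality gives $\Gamma_s\le\Gamma_S(\beta)$.

**Step 2: a potential.** Let $l(k)$ be the number of elements of $S$ in $B_1\cup\dots\cup B_k$. Put
$$Z(k)=2\lambda_-\sum_{k'\le k}|c(k')_{S^c}|_1,\qquad G(k)^2=\|P_{l(k)}r(k)\|^2+Z(k),\qquad b=\lambda_+/D .$$
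We prove by induction that
$$G(k)\le\Gamma_{l(k)}+b\sqrt{l(k)}.\tag{6.4}$$
There is equality for $k=0$. Consider step $k$, and put $l=l(k-1)$, $l'=l(k)$ and $T=\{l+1,\dots,l'\}$, which may be empty. Define auxiliary vectors by
$$z_l=r(k-1),\qquad z_i=z_{i-1}-\langle z_{i-1},e_i\rangle e_i\quad(i\in T).$$
Since $\beta-z_{i-1}\in V_{i-1}$, we have $\langle z_{i-1},u_i\rangle=\langle\beta,u_i\rangle$. Hence
$$\|P_iz_i\|^2=\|P_{i-1}z_{i-1}\|^2+\mu_i^2-\langle z_{i-1},e_i\rangle^2\tag{6.5}$$
and
$$|\langle z_{i-1},e_i\rangle|\ge\mu_i\cos\phi_i-\|P_{i-1}z_{i-1}\|\sin\phi_i.$$
The numbers $g_i=(\|P_iz_i\|^2+Z(k-1))^{1/2}$ therefore satisfy $g_i\le F_i(g_{i-1})$. As $g_l=G(k-1)$, the induction hypothesis gives $g_{l'}\le\Gamma_{l'}+b\sqrt l$.

Now let $d=z_{l'}-r(k)$. This vector is supported in $B_k$, belongs to $V_{l'}$, and agrees with $c(k)$ outside $T$. By (2.1) and (6.1),
$$\begin{aligned}\|P_{l'}z_{l'}\|^2-\|P_{l'}r(k)\|^2&=2\langle r(k),d\rangle+\|d\|^2\\&\ge2\lambda_-|c(k)_{S^c}|_1-2\lambda_+|d_T|_1+D^2|d_T|_2^2\\&\ge2\lambda_-|c(k)_{S^c}|_1-|T|\,b^2 .\end{aligned}$$
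Thus $G(k)^2\le g_{l'}^2+(l'-l)b^2\le(\Gamma_{l'}+b\sqrt{l'})^2$, which proves (6.4).

**Step 3: the last iterate.** Let $r=\beta-\hat\alpha$ and $G=\Gamma_S(\beta)+b\sqrt s$. At the last step, (6.4) gives
$$\|r\|^2+2\lambda_-|\hat\alpha_{S^c}|_1\le G^2.$$
Since $\hat\alpha\in\mathcal K$ and $r=r_S+\beta_{S^c}-\hat\alpha_{S^c}$, we also have, by (6.1),
$$\|r\|^2\le\lambda_+|\hat\alpha_{S^c}|_1+\|r\|\big(b\sqrt s+\|\beta_{S^c}\|\big).$$
Combining these as in Theorem 2.1 gives $\|r\|^2\le\kappa_\theta G^2+(1-\kappa_\theta)\|r\|(b\sqrt s+\|\beta_{S^c}\|)$. Therefore
$$\|r\|\le\sqrt{\kappa_\theta}\,G+(1-\kappa_\theta)\big(b\sqrt s+\|\beta_{S^c}\|\big).$$
With $u=\sqrt{\kappa_\theta}\le1$, the coefficient of $\lambda\sqrt s/D$ is
$$(1+\theta)(1+u-u^2)=\frac{4u^2(1+u-u^2)}{1+u^2}.$$
It is at most $2$ because $(1-u)(1+u-2u^3)\ge0$. ∎

### 6.2. Proof of the upper bound in Theorem 3.2

The first lemma is a form of Wielandt's inequality.

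**Lemma 6.1.** *If $\|M-I\|_{op}\le\delta$ and $x,y$ have disjoint supports, then $|\langle x,y\rangle|\le\delta\|x\|\|y\|$.*

*Proof.* We may assume $\|x\|=\|y\|=1$ and $t=\langle x,y\rangle\ge0$. Since $|x+y|_2=|x-y|_2$, we have $(1-\delta)\|x+y\|^2\le(1+\delta)\|x-y\|^2$. This reads $(1-\delta)(1+t)\le(1+\delta)(1-t)$, that is, $t\le\delta$. ∎

**Lemma 6.2.** *Fix $\theta\in(0,1]$. There is a $\theta$-central random vector $\beta$, which does not depend on the run, such that $\mathbb E\|\beta-\overline\alpha\|^2\to0$ uniformly on $\mathcal P_n(\delta,s)$.*

*Proof.* Let $\xi=\tilde\alpha-M\overline\alpha$, so that $\xi_j=\frac1n\sum_if_j(X_i)\varepsilon_i$. The vector $\beta=\overline\alpha+M^{-1}\mathrm{soft}_{\theta\lambda}(\xi)$ is $\theta$-central. Since $M$ is invertible, $m\le n$, and so
$$\mathbb E\|\beta-\overline\alpha\|^2\le\frac1{1-\delta}\max_j\mathbb E\big(|\sqrt n\,\xi_j|-t\big)_+^2,\qquad t=\theta\lambda\sqrt n\to\infty .$$
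Each $\sqrt n\,\xi_j$ has the form $\sum_ia_i\varepsilon_i$ with $\sum_ia_i^2=1$. Given $\eta>0$, split $\varepsilon_i$ into a centered part bounded by some $K$ and a centered part of variance at most $\eta$. The weighted sum of the bounded parts has fourth moment at most $3K^4$. The expectation on the right is thus at most $6K^4/t^2+2\eta$. ∎

Let $S$ be the support of $\overline\alpha$. Lemma 6.1 gives $\|P\overline\alpha\|\le\delta$ and $\sin\phi_i\le\delta$ for all $i$. Hence $\cos\omega_S\ge(1-\delta^2)^{s/2}$ and $\Gamma_S(\overline\alpha)^2\le3\rho(\delta,s)$. Also $D_S^2\ge1-\delta$, and $\Gamma_S$ is $1$-Lipschitz.

Apply Theorem 3.1 to the vector $\beta$ of Lemma 6.2, noting that $\beta_{S^c}=(\beta-\overline\alpha)_{S^c}$. For every complete run,
$$\|\hat\alpha-\overline\alpha\|\le\sqrt{3\kappa_\theta\,\rho(\delta,s)}+C_\delta\big(\|\beta-\overline\alpha\|+\lambda\sqrt s\big),$$
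where $C_\delta$ depends only on $\delta$. Thus $\limsup_n\mathcal R_n(\delta,s)\le3\kappa_\theta\rho(\delta,s)$. Let $\theta\to0$. ∎

### 6.3. Two tools for the lower bounds

**Ideal systems.** An *ideal system* is a positive definite matrix $M^0$ with unit diagonal, together with half-widths $t_j\ge0$. It does not depend on $n$. For the scalar product defined by $M^0$, let
$$\Pi_jr=r-\mathrm{soft}_{t_j}(\langle r,e_j\rangle)\,e_j$$
be the projection on $\{r:|\langle r,e_j\rangle|\le t_j\}$. A *word* is a finite composition of these maps, and a *resting point* is a point fixed by all of them. Words are $1$-Lipschitz.

**Lemma 6.3.** *Assume $\|M^0-I\|_{op}\le\delta$. Let $a$ be a unit vector supported on at most $s$ indices, all of half-width zero. Let $W$ be a word and $r^*$ a resting point. Then there are problems in $\mathcal P_n(\delta,s)$ and deterministic orders for which IFS is complete and*
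$$\liminf_n\big(\mathbb E\|\hat\alpha-\overline\alpha\|^2\big)^{1/2}\ge\|r^*\|-\|Wa-r^*\| .$$
*If $W$ consists of whole cyclic passes, the order can be taken cyclic.*

*Proof.* Replace the index $j$ by $Q_j=\max(1,\lceil t_j^2/\lambda^2\rceil)$ copies, so that
$$t_j\le\lambda\sqrt{Q_j}\le t_j+\lambda.$$
Let $\Phi$ map $e_j$ to $Q_j^{-1/2}$ times the sum of its copies, and put $M=I+\Phi(M^0-I)\Phi^\top$. Then $\Phi^\top\Phi=I$, $M\Phi=\Phi M^0$ and $\|M-I\|_{op}\le\delta$. In particular, $\Phi$ is an isometry for the two scalar products. The copies of a given index are orthonormal, since $M^0-I$ has zero diagonal.

We have $m=O(\lambda^{-2})=o(n)$. For large $n$, therefore, $M$ is the Gram matrix of a dictionary on $n$ points. Take $\overline\alpha=\Phi a$. In the word $W$, replace each index by the list of its copies, and continue cyclically afterwards.

Suppose first that there is no noise. Then $\overline\alpha-\hat\alpha(k)$ evolves by projections on the centered slabs of half-width $\lambda$. Every copy of $e_j$ has scalar product $\langle r,e_j\rangle/\sqrt{Q_j}$ with $\Phi r$. Going through these copies thus maps $\Phi r$ to
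$$\Phi\big(r-\mathrm{soft}_{\lambda\sqrt{Q_j}}(\langle r,e_j\rangle)e_j\big),$$
which is within $\lambda$ of $\Phi\Pi_jr$. At the end of the word, the residual is within $O(\lambda)$ of $\Phi Wa$. The point $\Phi r^*$ lies in all the slabs, so later steps cannot increase the distance to it. The limit residual has norm at least $\|r^*\|-\|Wa-r^*\|-O(\lambda)$.

With noise, $\alpha^{LS}-\hat\alpha(k)$ evolves by the same projections, starting from $\alpha^{LS}$. The limit $\hat\alpha$ and its noiseless version $\hat\alpha^0$ therefore satisfy
$$\mathbb E\|\hat\alpha-\hat\alpha^0\|^2\le4\,\mathbb E\|\alpha^{LS}-\overline\alpha\|^2=4\sigma^2m/n\to0.\tag{6.6}$$
This proves the lemma. ∎

**Sweeps.** Let $L>0$, and let $R\ge1$ and $N>2R$ be integers. Put $h=L/\sum_{k=1}^Rk^{-1}$. Define an $N\times N$ circulant matrix $H$ by
$$H_{jl}=h/k\quad\text{if }j-l\equiv k\pmod N\text{ with }1\le|k|\le R,$$
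and $H_{jl}=0$ otherwise. In each row and each column, the positive entries sum to $L$ and the negative entries to $-L$.

The eigenvalues of $H$ have moduli of the form $2h\,|\sum_{k\le R}\sin(k\tau)/k|$, with $0\le\tau\le\pi$. In this sum, the terms with $k\le1/\tau$ contribute at most $1$. By Abel summation, the others contribute at most $\tau/\sin(\tau/2)\le\pi$. Hence
$$\|H\|_{op}\le\frac{9L}{\log(R+1)}.\tag{6.7}$$
So $H$ can have a small norm even when $L$ is large.

Suppose that an ideal system contains two disjoint orthonormal families of basis vectors, $x_1,\dots,x_N$ and $y_1,\dots,y_N$, with $\langle x_j,y_l\rangle=H_{jl}$. Suppose that the $x_j$ have half-width $0$ and the $y_j$ have half-width $\Lambda/\sqrt N$, where $\Lambda\ge0$. The vectors
$$x=N^{-1/2}\sum_jx_j,\qquad y=N^{-1/2}\sum_jy_j$$
are orthonormal. A *sweep* is the word that visits $x_1,y_1,x_2,y_2,\dots,x_N,y_N$ in this order.

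Call $r$ *flat* if $\langle r,x_j\rangle$ and $\langle r,y_j\rangle$ do not depend on $j$. For such an $r$, define complex numbers $\zeta,\zeta'$ and real numbers $p,q$ by
$$\zeta=\langle r,x\rangle+\mathrm i\,(\langle r,y\rangle-\Lambda),\qquad\zeta'=\frac{\zeta}{1+\mathrm i/L},\qquad p+\mathrm iq=\zeta-\zeta'.$$
The *ideal sweep* maps $r$ to $r'=r-px-qy$. This vector is again flat, and its complex coordinate is $\zeta'$.

**Lemma 6.4.** *If $\Lambda=0$ or $\mathrm{Re}\,\zeta'\ge0$, the sweep maps $r$ to a point within $6R|\zeta'|/\sqrt N$ of $r'$.*

*Proof.* From $\zeta-\zeta'=\mathrm i\zeta'/L$ we get $Lq=\mathrm{Re}\,\zeta'$ and $Lp=-\mathrm{Im}\,\zeta'$. Consider the path from $r$ to $r'$ that subtracts successively $px_1/\sqrt N$, $qy_1/\sqrt N$, $px_2/\sqrt N$, and so on.

Just after the step along $x_j$, the scalar product of the current point with $x_j$ is
$$N^{-1/2}\Big(\mathrm{Re}\,\zeta'-q\sum_{l<j}H_{jl}\Big).$$
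Just after the step along $y_j$, its scalar product with $y_j$ is
$$N^{-1/2}\Big(\Lambda+\mathrm{Im}\,\zeta'-p\sum_{l\le j}H_{lj}\Big).$$
For $R<j\le N-R$, the two sums equal $L$ and $-L$, so the scalar products equal $0$ and $\Lambda/\sqrt N$. Since $\Lambda=0$ or $q\ge0$, both steps are exactly the required projections.

For the other $2R$ values of $j$, the sums lie in $[-L,L]$. Soft thresholding is $1$-Lipschitz, so the two steps differ from the projections by at most $2L|q|/\sqrt N$ and $2L|p|/\sqrt N$. Later projections do not amplify these errors. Their total is at most $4RL(|p|+|q|)/\sqrt N\le6R|\zeta'|/\sqrt N$. ∎

We shall use two consequences of the formula for $\zeta'$, as $L\to\infty$.

**(a)** If $\Lambda=0$ and $t\ge0$, then $\lfloor tL\rfloor$ ideal sweeps converge to the rotation $\zeta\mapsto e^{-\mathrm it}\zeta$ of the plane spanned by $x$ and $y$. The component orthogonal to this plane is unchanged.

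**(b)** If $\Lambda>0$, then $\lfloor\pi L/3\rfloor$ ideal sweeps take $\sqrt3\,\Lambda x$ to a point that tends to $-\Lambda y$. Indeed, $\zeta$ starts at $2\Lambda e^{-\mathrm i\pi/6}$ and its final value tends to $-2\mathrm i\Lambda$. Each sweep turns it by $\arctan(1/L)\le1/L$, so the condition $\mathrm{Re}\,\zeta'\ge0$ holds throughout.

### 6.4. Proof of the lower bound in Theorem 3.2

**Step 1: the system.** Take basis vectors $e_1,\dots,e_s$, and $s+2$ groups $\mathcal G_0,\dots,\mathcal G_{s+1}$ of $N$ further basis vectors each. The nonzero off-diagonal entries of $M^0$ are the following.

- For $1\le l\le s$, the vector $e_l$ has scalar product $\delta/\sqrt N$ with each member of $\mathcal G_l$.
- For $1\le l\le s+1$, the matrix of scalar products between $\mathcal G_0$ and $\mathcal G_l$ is $H$.

All half-widths are zero, except in $\mathcal G_{s+1}$, where they equal $\Lambda/\sqrt N$. We choose $\Lambda$ below.

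Let $v_l$ be $N^{-1/2}$ times the sum of the members of $\mathcal G_l$, and let $U$ be the span of $e_1,\dots,e_s,v_0,\dots,v_{s+1}$. The entries of the first kind form a symmetric matrix of norm $\delta$ with range in $U$. Those of the second kind form a symmetric matrix of norm $\sqrt{s+1}\,\|H\|_{op}$ that vanishes on $U$. Hence
$$\|M^0-I\|_{op}=\max\big(\delta,\sqrt{s+1}\,\|H\|_{op}\big).\tag{6.8}$$
Every vector of $U$ is flat for each pair $(\mathcal G_0,\mathcal G_l)$.

Put $\phi=\arcsin\delta$ and $\gamma=\cos\phi$, and write $e_l=\gamma u_l+\delta v_l$. The vectors $u_l$ and $v_l$ form an orthonormal basis of $U$. In this basis, the ideal sweeps and the projections $\Pi_1,\dots,\Pi_s$ do not depend on $R$ or $N$.

**Step 2: the target.** Let $\omega=\min\{\arccos(\gamma^s),\pi/2-\phi\}$, and define $t_*\in(0,\phi]$ by $\cos^st_*=\cos\omega$. Let $a=\sum_{l\le s}a_le_l$ be the unit vector with $a_l>0$ proportional to $\cos^{s-l}t_*$.

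Define $\Gamma_l=F_l(\Gamma_{l-1})$ by (6.2), with $\Gamma_0=\delta$, $\mu_l=\gamma a_l$ and $\phi_l=\phi$. Taking all $t_l=t_*$ in (6.3) gives
$$\Gamma_s\ge\sin\phi\cos\omega+\cos\phi\sin\omega=\sqrt{3\rho(\delta,s)} .$$
Set $\Lambda=\Gamma_s/\sqrt3$.

**Step 3: following the recursion.** For $1\le l\le s$, let
$$A_lr=\langle r,v_l\rangle v_0-\langle r,v_0\rangle v_l.$$
The maps $e^{tA_l}$, $t\ge0$, are the rotations of the plane $(v_0,v_l)$. Let $\mathcal O\subset U$ be the closure of the set of images of $a$ under finite products of these rotations and of $\Pi_1,\dots,\Pi_s$.

The set $\mathcal O$ is invariant under these maps. It is therefore invariant under
$$\lim_{k\to\infty}\big(\Pi_le^{tA_l/k}\Pi_l\big)^k=\exp(t\,\Pi_lA_l\Pi_l)\,\Pi_l .$$
Let $w_l=\gamma v_l-\delta u_l$, a unit vector orthogonal to $e_l$. We have $\Pi_lv_0=v_0$ and $\Pi_lv_l=\gamma w_l$. The limit above is thus $\Pi_l$ followed by a rotation of the plane $(v_0,w_l)$, through the arbitrary angle $\gamma t$.

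We claim that
$$\Gamma_lv_0+\sum_{i>l}\mu_iu_i\in\mathcal O\qquad(0\le l\le s).$$
For $l=0$, write $a=\delta\sum_ia_iv_i+\sum_i\mu_iu_i$ and rotate the first sum onto $\delta v_0$.

Assume the claim for $l-1$. Rotate $\Gamma_{l-1}v_0$ to
$$(\Gamma_{l-1}^2-\tau^2)^{1/2}v_0-\tau v_l,\qquad\tau=\min(\Gamma_{l-1},\gamma\mu_l/\delta).$$
The scalar product of the whole vector with $e_l$ is now $(\gamma\mu_l-\delta\Gamma_{l-1})_+$. Apply $\Pi_l$. The component in $\mathrm{span}(v_0,v_l,u_l)$ then lies in the plane $(v_0,w_l)$, and its norm is $\Gamma_l$ by (6.2). Rotate it to $\Gamma_lv_0$. This proves the claim, and in particular $\sqrt3\,\Lambda v_0\in\mathcal O$.

**Step 4: choice of the parameters.** Fix $\eta>0$ and make the following choices in order.

1. Choose a finite product of rotations and projections that sends $a$ within $\eta$ of $\sqrt3\,\Lambda v_0$.
2. Choose $L$ so large that replacing the rotations by ideal sweeps, as in (a), changes the result by at most $\eta$. Require also that the ideal sweeps of (b), for the pair $(\mathcal G_0,\mathcal G_{s+1})$, take $\sqrt3\,\Lambda v_0$ within $\eta$ of $r^*=-\Lambda v_{s+1}$.
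3. Choose $R$ so large that (6.8) equals $\delta$. This is possible by (6.7).
4. Choose $N$ so large that the errors of Lemma 6.4, over all these finitely many sweeps, total at most $\eta$.

Replacing the ideal sweeps by true sweeps gives a word $W$ with $\|Wa-r^*\|\le4\eta$. The point $r^*$ has scalar product $-\Lambda/\sqrt N$ with the members of $\mathcal G_{s+1}$ and zero with all other basis vectors. It is therefore a resting point.

Lemma 6.3 now gives deterministic orders for which $\liminf_n(\mathbb E\|\hat\alpha-\overline\alpha\|^2)^{1/2}\ge\Lambda-4\eta$. Since $\Lambda^2\ge\rho(\delta,s)$ and $\eta$ is arbitrary, the theorem follows. ∎

The off-diagonal entries in this construction are at most $\max(h,\delta/\sqrt N)$ in absolute value. This is arbitrarily small for large $R$ and $N$, as claimed in Remark 3.3.

### 6.5. Proof of Theorem 3.3

**Lower bound for random orders.** Let $Q=\lfloor\delta^2/(4\lambda^2)\rfloor$. Take $e_1,\dots,e_Q$ orthonormal, and one more basis vector $e_0$ with $\langle e_0,e_j\rangle=2\lambda$ for $j\ge1$. Then $\|M-I\|_{op}=2\lambda\sqrt Q\le\delta$. Let $\overline\alpha=e_0$. Since $Q=o(n)$, (6.6) allows us to ignore the noise.

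The number $Q'$ of distinct indices met before $0$ is uniform on $\{0,\dots,Q\}$. Each of them receives the coefficient $\lambda$. Let $g$ be the estimator at that time. The step along $e_0$ brings the residual within $\lambda$ of
$$r^*=2\lambda^2Q'e_0-g.$$
This point is orthogonal to $e_0$. Its scalar product with any other $e_j$ is $4\lambda^3Q'$ or $4\lambda^3Q'-\lambda$, so it lies in all the centered slabs. The residual therefore stays within $\lambda$ of $r^*$. Finally,
$$\mathbb E\|r^*\|^2=\mathbb E\big(\lambda^2Q'-4\lambda^4Q'^2\big)\to\frac{\delta^2}8-\frac{\delta^4}{12}\ge\frac{\delta^2}{24}.$$

**Lower bounds for the cyclic order.** A repeated random permutation is a mixture of cyclic orders, up to relabeling. So $\liminf_n\mathcal R_n^{\rm cyc}\ge\delta^2/24$, which suffices when $s<72^4$.

For $s\ge72^4$, take the ideal system that consists only of the $x_j$ and $y_j$ of Subsection 6.3. Choose $N=s$, $R=\lfloor s^{1/4}\rfloor$ and $a=x$. A sweep is a cyclic pass, and $r^*=-\Lambda y$ is a resting point. By (6.7), $\|M^0-I\|_{op}\le\delta$ whenever $L\le(\delta\log s)/36$.

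Take $L=\min\{1/2,(\delta\log s)/36\}$ and $\Lambda=L/(2+L^2)$. One ideal sweep gives $\zeta'=\Lambda(L-2\mathrm i)$, that is, $r'=L\Lambda x-\Lambda y$. By Lemmas 6.3 and 6.4,
$$\liminf_n(\mathcal R_n^{\rm cyc})^{1/2}\ge\Lambda\big(1-L-18s^{-1/4}\big)\ge\Lambda/4\ge L/12,$$
which is the required bound.

For the last assertion of the theorem, take instead $\Lambda=1/\sqrt3$. Fix $L$ so large that the ideal sweeps of (b) end within $\eta$ of $r^*$. When $\delta\log s$ is large enough, this $L$ is allowed, and the errors of Lemma 6.4 total $O(Ls^{-1/4})\le\eta$. Then
$$\liminf_n(\mathcal R_n^{\rm cyc})^{1/2}\ge1/\sqrt3-2\eta.$$
Theorem 3.2 supplies the matching upper bound $1/3$ on the risk.

**Preparation for the upper bounds.** By Theorem 3.2 we may assume $\delta\le1/2$. Let $S$ be the support of $\overline\alpha$. The bounds are nondecreasing in $s$, so we may assume $|S|=s$. Let $E=M-I$, and let $\beta$ be given by Lemma 6.2 with $\theta=1$. Below, $C$ denotes absolute constants.

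**Upper bound for the cyclic order.** Let $c=\hat\alpha(m)$ be the result of the first pass. By (2.2), $\|\beta-\hat\alpha\|\le\|\beta-c\|\le\|\beta\|$.

Cut $\{1,\dots,m\}$ into at most $2s+1$ intervals, each of which is either a single element of $S$ or disjoint from $S$. Let $E^<$ keep the entries $E_{ij}$ for which the interval of $j$ strictly precedes that of $i$. Splitting the list of intervals dyadically writes $E^<$ as a sum of $\lceil\log_2(2s+1)\rceil$ matrices, each a direct sum of submatrices of $E$. Hence $v=E\beta-E^<c$ satisfies
$$|v|_2\le C\delta\log(2s)\|\beta\|.$$

When the first pass reaches an interval $B$, the residual $r$ satisfies $(Mr)_B=\beta_B+v_B$. If $B=\{i\}\subset S$, then (2.1) gives $|\beta_i+v_i-c_i|\le2\lambda$. If $B\cap S=\emptyset$, then $\|r-c_B\|\le\|r\|$ gives
$$\tfrac12|c_B|_2^2\le\|c_B\|^2\le2\langle r,c_B\rangle\le2|c_B|_2\,|\beta_B+v_B|_2 .$$
Summing squares over the intervals, we obtain
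$$\|\beta-c\|\le C\big(|v|_2+|\beta_{S^c}|_2+\lambda\sqrt s\big).$$
Lemma 6.2 now gives the result.

**Upper bound for random orders.** We condition on the data, and use the spaces $V_l$, the projections $P_l$ and the angles $\phi_l$ of Subsection 6.1. These now depend on the random order. Let $J_0=\|P\beta\|$, and let $J_l$ be the value of $\|P_lr\|$ just after the $l$-th first visit to an element of $S$. Then $\|\beta-\hat\alpha\|\le J_s$.

Just before this visit, write $r=p+w$, with $p=P_{l-1}r$ and $w=(I-P_{l-1})\beta$. The steps since the previous first visit lie in $V_{l-1}$ and do not increase $\|r\|$, so $\|p\|\le J_{l-1}$.

Let $i$ be the new index. The step along $e_i$ is the projection on $e_i^\perp$, plus a multiple of $e_i$ of norm at most $2\lambda$. Moreover $|\langle w,e_i\rangle|=\mu_l\cos\phi_l$, and $\tan^2\phi_l\le2\delta^2$ by Lemma 6.1. So (6.5) gives
$$J_l^2\le J_{l-1}^2+2\delta^2\langle w,e_i\rangle^2+2|\langle w,e_i\rangle\langle p,e_i\rangle|+4\lambda^2.\tag{6.9}$$

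Let $T$ be the set of the $t=s-l+1$ elements of $S$ not yet visited before this step. The law of the order is invariant under relabeling. Hence $T$ is a uniform subset of $S$ of size $t$, and given the preceding steps, $i$ is uniform on $T$.

We have $|Mw|_2^2\le\frac32\|w\|^2$ and $\|w\|\le\|\beta_T\|$, while $\mathbb E\|\beta_T\|^2\le3(t/s)\|\beta\|^2$. Also $p$ vanishes on $T$, so $(Mp)_T=(Ep)_T$. Therefore
$$\mathbb E\langle w,e_i\rangle^2\le\frac{5\|\beta\|^2}s,\qquad\mathbb E\langle p,e_i\rangle^2\le\frac{2\delta^2}t\,\mathbb EJ_{l-1}^2 .$$

Put $\bar J^2=\max_l\mathbb EJ_l^2$. Take expectations in (6.9), apply the Cauchy–Schwarz inequality, and sum over $l$ using $\sum_{t\le s}(st)^{-1/2}\le2$. This gives
$$\bar J^2\le J_0^2+10\delta^2\|\beta\|^2+13\,\delta\|\beta\|\,\bar J+4s\lambda^2 .$$
Thus $\bar J^2\le C(J_0^2+\delta^2\|\beta\|^2+s\lambda^2)$. By Lemma 6.1, $J_0\le\delta+\|\beta-\overline\alpha\|$. Integrating over the data and applying Lemma 6.2 completes the proof. ∎
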